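\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vr}{\mathbf{r}}

\begin{document}
\title{Brake through the swoop: globally optimal minimal-velocity perching for point-mass ornithopter models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruiz and Acosta minimized the velocity of an ornithopter at the perch over maneuvers made of a straight deceleration and a circular turn at constant velocity. We solve the problem over all maneuvers of a point mass in forward flight, subject to a corridor for the path angle, a minimum velocity and a window for the final angle. The solution holds for separable braking and turning limits that satisfy a monotonicity condition. These include constant rate limits, as in the original problem, and flight under gravity with constant force bounds that allow braking and turning both ways throughout the corridor. Two explicit two-parameter families, called swoops and hops, decide feasibility and give the optimal velocity and an optimal maneuver. Whenever the optimum exceeds the minimum velocity, every optimal maneuver belongs to one of these families and brakes all the way. If the flight starts at the lower edge of the corridor and the window contains the upper edge, the monotonicity condition can be dropped, and a dive, a pull-up and a climb suffice. With the published limits of the E-Flap robot, we exhibit a perch reached at 3.5 m/s for which every two-phase maneuver arrives at more than 5.3 m/s.
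\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} ornithopter cannot finish a flight safely unless its claws can absorb the energy left at contact. Near the perch there is little room to lose that energy, and the same room is needed to turn upwards. It is therefore natural to ask for the lowest arrival velocity that the flight limits permit, and for the maneuver that attains it.

Harris' hawks approach a perch with a dive followed by a climb \cite{hawk}. Guided by this observation, Ruiz and Acosta \cite{RA} proposed a two-phase maneuver, in which the robot decelerates on a straight line and then turns on a circle at constant velocity. They minimized the final velocity over the four parameters of this family, and reduced the solution to six cases. The shape of the maneuver is an assumption of that analysis. It does not tell whether another shape arrives more slowly, or reaches a perch that is classified as infeasible.

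A full answer should meet the following requirements: {\bf R1)} global optimality, with no prescribed shape; {\bf R2)} a velocity that changes at a bounded rate and stays above stall; {\bf R3)} bounds on the path angle, both in flight and at the claw; and {\bf R4)} limits that may depend on the velocity and on gravity. We review the literature in these terms.

Perching with detailed aerodynamics has been planned numerically \cite{WG,Rod,Wuest}, and predictive control now tracks paths accurately with bird-scale ornithopters \cite{Toumieh}. These models are richer than ours, but {\bf R1} is not established for them. The analytical solution of \cite{RA}, which is the closest work, covers {\bf R2--3} only.

Exact results exist for paths of bounded curvature, beginning with Dubins \cite{Dubins}. They describe reachable sets \cite{Patsko}, attainable lengths \cite{Chen} and shortest paths with intervals of end headings \cite{Manyam}. Three alternating turns already occur there as extremal paths. In those works the velocity is constant, and in the multi-speed extensions \cite{Wolek,Wilson} it may jump, so {\bf R2} is not covered. Structure theorems with state constraints are also known for other flight problems, such as powered landing \cite{Leparoux} and thrust programming with a bounded path angle \cite{Malykh}. We know of no solution of the perching problem that meets {\bf R1--4}.

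Our contributions, for the point-mass model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item[C1.] A necessary and sufficient feasibility criterion and the global minimum of the perching velocity, under the monotonicity condition (A) stated there. Both are read from two explicit families of maneuvers (Theorem~\ref{th:main}). Condition (A) holds for the limits of \cite{RA} and for constant force bounds with gravity.
\item[C2.] Under the same condition, the form of \emph{every} optimal maneuver when the minimum velocity cannot be attained. It brakes throughout and reverses its turn at most twice. Two reversals can be necessary.
\item[C3.] The same results without (A), and with only three phases, when the flight starts at the steepest admissible dive and the claw accepts the steepest admissible climb.
\end{itemize}
These results strengthen the maneuver optimization of \cite{RA}. We do not revisit its tracking controller.

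Section~\ref{sec:model} sets out the model. Section~\ref{sec:opt} states the solution and reduces it to the description of certain critical profiles, which is carried out in Section~\ref{sec:crit}. Section~\ref{sec:res} compares the result with the two-phase maneuver, and Section~\ref{sec:con} concludes.

\smallskip
\noindent{\bf Notation.} A dot is a time derivative, and a prime is the derivative of a function with respect to its argument. Differential relations hold almost everywhere. The Lebesgue measure of a set $K$ is $|K|$, and its interior is $\inte K$. We write $\mathbf e(\gamma):=(\cos\gamma,\sin\gamma)$.

\section{Ornithopter dynamics and limits}\label{sec:model}
Let $\vr=(x,z)$ be the position, $V$ the velocity and $\gamma$ the path angle. With tangential and normal aerodynamic forces $F_X$ and $F_Z$, the translational equations are
\begin{gather}
\dot\vr=V\mathbf e(\gamma),\label{kin}\\
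m\dot V=F_X-mg\sin\gamma,\quad mV\dot\gamma=F_Z-mg\cos\gamma.\label{dyn}
\end{gather}
As in the planning problem of \cite{RA}, the platform enters only through separate bounds on $\dot V$ and $\dot\gamma$, and ground clearance is assumed.

A \emph{maneuver} is a Lipschitz pair $(V,\gamma)$ on $[0,t_P]$, with $t_P>0$ free, $V(0)=V_0$ and $\gamma(0)=\gamma_0$. Its path solves \eqref{kin} with $\vr(0)=0$. It must satisfy the following conditions.
\begin{itemize}
\item[F1.] {\bf Minimum velocity.} $V\ge V_m$, where $0<V_m<V_0$.
\item[F2.] {\bf Braking limit.} $\dot V\ge-a(V)b(\gamma)$, where $b(\gamma):=1+\varepsilon\sin\gamma$ and $\varepsilon\ge0$.
\item[F3.] {\bf Turning limits.} $-c_-(\gamma)\le R(V)\dot\gamma/V\le c_+(\gamma)$.
\item[F4.] {\bf Corridor.} $\gamma\in\Gamma:=[\gamma_-,\gamma_+]$, where $-\pi/2<\gamma_-<\gamma_+<\pi/2$.
\item[F5.] {\bf Claw window.} $\gamma(t_P)\in I:=[\gamma_P^-,\gamma_P^+]\subset\Gamma$. The window may be a single angle.
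\end{itemize}
Throughout, $a$ and $R$ are positive and $C^1$ on $[V_m,\infty)$, with $R'>0$, and $b,c_\pm$ are positive and $C^1$ on $\Gamma$. Thus the robot can brake and turn both ways in the whole corridor, and it turns more tightly when it is slower. Condition F4 excludes loops. Given the perch $P=(x_P,z_P)$, $x_P>0$, the problem is
\begin{equation}\label{prob}
V_P^*:=\inf\{V(t_P):\ \text{F1--F5 hold and }\vr(t_P)=P\}.
\end{equation}
We solve it under either of two conditions:
\begin{itemize}
\item[(A)] $a(V)R'(V)/V$ is nonincreasing on $[V_m,V_0]$;
\item[(B)] $\gamma_0=\gamma_-$ and $\gamma_P^+=\gamma_+$.
\end{itemize}
Condition (A) covers the two models of main interest.

\smallskip
\noindent{\bf Rate limits.} Let $a$ and $c_-$ be constant, $\varepsilon=0$, $c_+=1$ and $R=V/\omega$. Then F2--F3 read $\dot V\ge-a$ and $-c_-\omega\le\dot\gamma\le\omega$. These are the limits of \cite{RA}, completed with an arbitrary bound on downward turns. Here $aR'/V=a/(\omega V)$.

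\smallskip
\noindent{\bf Force limits.} In \eqref{dyn}, let $F_X\ge-mgn_D$ and $mgn_-\le F_Z\le mgn_+$. Assume that $n_D>\max\{0,-\sin\gamma_-\}$ and that $n_-<\cos\gamma<n_+$ on $\Gamma$. This is F2--F3 with
\[
a=gn_D,\quad \varepsilon=\frac1{n_D},\quad R=\frac{V^2}{g},\quad c_\pm=\pm(n_\pm-\cos\gamma).
\]
Gravity is kept exactly, and $aR'/V=2n_D$.

\begin{remark}
Competing maneuvers may accelerate arbitrarily. The optimal ones constructed below have $\dot V\le0$. Hence any upper bound on $\dot V$ that allows the velocity to be held constant can be added without changing the results.
\end{remark}

\section{Optimal perching maneuver}\label{sec:opt}
\noindent{\bf Maneuver kinematics.}
We first separate the path from the velocity along it, a familiar device in robot motion planning \cite{Bobrow}. Introduce the weighted length $\sigma$, with $\dot\sigma=b(\gamma)V$ and $\sigma(0)=0$, and set
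\[
\vf=(f_x,f_z):=\frac{\mathbf e}{b},\quad u_\pm:=\frac{c_\pm}{b},\quad
\Sigma(V):=\int_V^{V_0}\frac{y\,dy}{a(y)}.
\]
Define the \emph{full-braking velocity} $\underline V(\sigma)$ by $\Sigma(\underline V)=\min\{\sigma,\Sigma(V_m)\}$. It uses the limit F2 until $V_m$ is reached and is constant afterwards. The function $\rho(\sigma):=R(\underline V(\sigma))$ is nonincreasing.

A \emph{profile} is a Lipschitz function $\gamma:[0,\sigma_P]\to\Gamma$, $\sigma_P>0$, that starts at $\gamma_0$, ends in $I$ and satisfies
\begin{equation}\label{profs}
-u_-(\gamma)\le\rho(\sigma)\frac{d\gamma}{d\sigma}\le u_+(\gamma).
\end{equation}
Its \emph{endpoint} is $Q:=\int_0^{\sigma_P}\vf(\gamma)\,d\sigma$.

\begin{lemma}\label{le:red}
(a) The path angle of a maneuver is a profile with endpoint $\vr(t_P)$, and $V\ge\underline V$. If $V(t_P)=\underline V(\sigma_P)>V_m$, then $V\equiv\underline V$. Conversely, every profile flown with $V=\underline V$ is a maneuver.

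(b) If a profile takes the value $\theta$, inserting there a constant piece of length $\ell>0$ gives a profile with endpoint $Q+\ell\vf(\theta)$.

(c) For $0<\mu\le1$, the magnified function $\sigma\mapsto\gamma(\mu\sigma)$ is a profile of length $\sigma_P/\mu$ with endpoint $Q/\mu$.
\end{lemma}
\begin{proof}
We have $d\vr/d\sigma=\vf(\gamma)$. By F2, $\sigma-\Sigma(V)$ is nondecreasing, and it starts at zero. With F1 this gives $V\ge\underline V$ and the equality case. Condition F3 is \eqref{profs} with $R(V)$ in place of $\rho$, and $R(V)\ge\rho$. The converse is immediate. Finally, (b) and (c) hold because $\rho(\sigma+\ell)\le\rho(\sigma)$ and $\mu\rho(\sigma)\le\rho(\mu\sigma)$.
\end{proof}

It is convenient to rescale once more, by $d\tau=d\sigma/\rho(\sigma)$. Write $v(\tau)$ for the full-braking velocity and $w(\tau):=R(v(\tau))$. Then $v(0)=V_0$ and $v'=-a(v)R(v)/v$ until the instant $T_m$ at which $v=V_m$. So $v$ and $w$ decrease strictly on $[0,T_m]$ and are constant afterwards. A profile now has a \emph{duration} $T$, which increases strictly with $\sigma_P$, and
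\begin{equation}\label{proft}
-u_-(\gamma)\le\gamma'\le u_+(\gamma),\qquad Q=\int_0^Tw\,\vf(\gamma)\,d\tau.
\end{equation}
Its arrival velocity is $v(T)$. Unless stated otherwise, profiles are functions of $\tau$. Since $-w'/w=a(v)R'(v)/v$ before $T_m$, condition (A) means that
\begin{equation}\label{logc}
k:=-w'/w\quad\text{is nondecreasing on }(0,T_m).
\end{equation}

\smallskip
\noindent{\bf Swoops and hops.}
We call an arc a \emph{pull-up} if $\gamma'=u_+(\gamma)$, a \emph{push-over} if $\gamma'=-u_-(\gamma)$, a \emph{dive} if $\gamma\equiv\gamma_-$ and a \emph{climb} if $\gamma\equiv\gamma_+$. The first two are the \emph{full-rate} arcs. Extend $u_\pm$ to positive $C^1$ functions on $\mathbb R$, constant outside a compact set, and let $\varphi_\pm^\tau$ be the flow of $y'=\pm u_\pm(y)$.

For $T>0$ and $0\le s\le T$, the \emph{swoop} with parameters $(s,T)$ is given, on $[0,s]$ and $[s,T]$ respectively, by
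\begin{equation}\label{swoop}
\gamma(\tau)=\begin{cases}
\max\{\varphi_-^\tau(\gamma_0),\gamma_-\},\\
\min\{\varphi_+^{\tau-s}(\gamma(s)),\gamma_+,\varphi_-^{\tau-T}(\gamma_P^+)\}.
\end{cases}
\end{equation}
The \emph{hop} is its mirror image,
\begin{equation}\label{hop}
\gamma(\tau)=\begin{cases}
\min\{\varphi_+^\tau(\gamma_0),\gamma_+\},\\
\max\{\varphi_-^{\tau-s}(\gamma(s)),\gamma_-,\varphi_+^{\tau-T}(\gamma_P^-)\}.
\end{cases}
\end{equation}
Here $\gamma(s)$ is taken from the first line. We keep only the parameters for which both lines agree at $s$ and $\gamma(T)\in I$. The resulting profiles are the \emph{primitives}.

In words, a swoop is a profile made of a push-over, a dive, a pull-up, a climb and a push-over, in this order. Any of them may be absent, and the last one, if present, ends at $\gamma_P^+$. A \emph{three-phase swoop} has no push-over.

\smallskip
\noindent{\bf Solution for minimal velocity.}
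Call a profile of duration $T$ and endpoint $Q$ \emph{critical} if no profile of duration at least $\min\{T,T_m\}$ ends at $\mu Q$ with $\mu<1$. That is, no nearer point on the same line of sight can be reached as slowly. Propositions~\ref{pr:A} and~\ref{pr:B} below show that critical profiles are primitives under (A), and three-phase swoops under (B). This yields the main result.

\begin{theorem}\label{th:main}
Consider problem \eqref{prob} under the standing assumptions of Section~\ref{sec:model}, and suppose that (A) or (B) holds. Let $\mathcal S$ be the set of primitives that end at $\mu P$ for some $\mu\in(0,1]$.
\begin{itemize}
\item[(i)] Perching is feasible if and only if $\mathcal S\neq\emptyset$.
\item[(ii)] In that case
\[
V_P^*=\min_{\mathcal S}v(T),
\]
and the minimum is attained. The path of a minimizing primitive, magnified by $1/\mu$ and flown at the full-braking velocity, is an optimal maneuver.
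\item[(iii)] If $V_P^*>V_m$, every optimal maneuver is a primitive that ends at $P$, flown with $\dot V=-a(V)b(\gamma)$ throughout.
\end{itemize}
Under (B), all this holds with ``three-phase swoop'' in place of ``primitive''.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:red}, magnifying an element of $\mathcal S$ gives a maneuver to $P$ with arrival velocity at most $v(T)$.

Conversely, suppose that perching is feasible. A profile that ends on the segment $[0,P]$ has $T\,R(V_m)\min_\Gamma f_x\le x_P$. Profiles are uniformly Lipschitz, and their defining conditions pass to uniform limits. By the Arzel\`a--Ascoli theorem there is thus a largest duration $T^*$ among the profiles that end at $P$. By Lemma~\ref{le:red}(a), $V_P^*=v(T^*)$.

Put $T_0:=\min\{T^*,T_m\}>0$. By the same compactness, there is a least $\mu\in(0,1]$ such that some profile of duration $T\ge T_0$ ends at $\mu P$. This profile is critical, so it belongs to $\mathcal S$ by Proposition~\ref{pr:A} or~\ref{pr:B}. Since $v(T)\le v(T_0)=V_P^*$, statements (i) and (ii) follow.

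Let $V_P^*>V_m$ and take any optimal maneuver. By Lemma~\ref{le:red}(a), its profile has duration $T^*<T_m$ and $V\equiv\underline V$. If this profile were not critical, Lemma~\ref{le:red}(c) would give a profile of duration greater than $T^*$ that ends at $P$. Hence it is critical, and the same propositions give (iii).
\end{proof}

\begin{remark}
In case (iii) the search is one-dimensional. For fixed $T$, the swoop is pointwise nonincreasing in $s$ and the hop is pointwise nondecreasing. Moreover $f_z$ is strictly increasing, by \eqref{fprime} below. So the altitude $z_P$ selects at most one profile of each family for each $T$. It remains to find the largest $T$ for which one of them has range $x_P$.
\end{remark}

\section{Critical profiles}\label{sec:crit}
The analysis has three steps. We give a test that rules out criticality, show that a critical profile has finitely many arcs, and vary those arcs. Neither (A) nor (B) is used in the first two steps.

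\smallskip
\noindent{\bf Step 1. A test for improvement.}
Let $\chi(\theta):=(\sin\theta+\varepsilon)/\cos\theta$. On $\Gamma$, differentiation gives
\begin{equation}\label{fprime}
\vf'=f_z'\,(-\chi,1),\quad f_z'=\frac{\cos\theta}{b^2}>0,\quad \chi'=\frac{b}{\cos^2\theta}>0.
\end{equation}
For $\phi\in\inte\Gamma$ define
\[
\vp_\phi:=-(1,\chi(\phi)),\qquad \vn_\phi:=(-\sin\phi,\cos\phi).
\]
Then $\vp_\phi\cdot\vf'(\theta)=f_z'(\theta)[\chi(\theta)-\chi(\phi)]$. Hence $\vp_\phi\cdot\vf$ decreases strictly up to $\phi$ and increases strictly afterwards. Also, $\vn_\phi\cdot\vf(\theta)$ has the sign of $\theta-\phi$, and
\begin{equation}\label{signs}
\vp_\phi\cdot\vf(\phi)=-\frac1{\cos\phi}<0,\qquad \vn_\phi\cdot\vf'(\phi)=\frac1{b(\phi)}>0.
\end{equation}

\begin{lemma}\label{le:test}
Let $\gamma$ be critical, with duration $T$ and endpoint $Q$, and let $\phi\in\inte\Gamma$. No profile of duration at least $\min\{T,T_m\}$ that takes values on both sides of $\phi$ has an endpoint $\hat Q$ with
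\begin{equation}\label{test}
\vn_\phi\cdot(\hat Q-Q)=0,\qquad \vp_\phi\cdot(\hat Q-Q)>0.
\end{equation}
In particular, $\gamma$ is not equal to $\phi$ on any nondegenerate interval.
\end{lemma}
\begin{proof}
By \eqref{signs} and \eqref{test}, $Q-\hat Q$ would be a positive multiple of $\vf(\phi)$. For $\mu<1$ close to $1$ we would then have $\mu Q-\hat Q=\ell\vf(\theta)$, with $\ell>0$ and $\theta$ so close to $\phi$ that the competing profile takes the value $\theta$. Lemma~\ref{le:red}(b) would lengthen that profile to one that ends at $\mu Q$, contrary to criticality.

Suppose that $\gamma\equiv\phi$ on an interval. Add $\eta_1B_1-\eta_2B_2$ to $\gamma$, where $B_1,B_2\ge0$ are nonzero Lipschitz bumps with disjoint supports inside the interval. For small $\eta_1,\eta_2>0$ the result is a profile. The two bumps change $\vn_\phi\cdot Q$ in opposite directions, so by continuity the amplitudes can be chosen to cancel this change. Both bumps increase $\vp_\phi\cdot Q$. This gives \eqref{test}, a contradiction.
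\end{proof}

\noindent{\bf Step 2. Finitely many arcs.}
We use the nonsmooth maximum principle \cite[Thm.~22.26]{Clarke} in the following form. Consider $X'=H(\tau,X,\varsigma)$ on a fixed interval $[0,T]$, with $\varsigma$ in a compact set and $H$ continuous and uniformly Lipschitz in $X$. Let a trajectory minimize a linear cost $\mathbf c\cdot X(T)$, with $X(0)$ fixed and $X(T)$ in a closed convex set $C$. Then there are $\eta\ge0$ and an absolutely continuous $\Pi$, not both zero, such that the control maximizes $\Pi\cdot H$ almost everywhere and
\[
-\Pi'\in\partial_X(\Pi\cdot H),\qquad -\Pi(T)\in\eta\mathbf c+N_C(X(T)).
\]
Here $\partial_X$ is Clarke's generalized gradient and $N_C$ is the normal cone.

\begin{lemma}\label{le:arcs}
A critical profile is a finite concatenation of pull-ups, push-overs, dives and climbs. If it is not a primitive, there are $\phi\in\inte\Gamma$ and consecutive intervals $K_1,J_1,K_2,J_2,K_3$ in $[0,T]$, with the $K_j$ closed and the $J_j$ open, such that:
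\begin{itemize}
\item[(a)] On $K_j$, $\gamma$ has a constant value $\gamma_j$, and $K_j$ is a single point unless $\gamma_j=\gamma_\pm$. The values $\gamma_1,\gamma_3$ lie strictly on one side of $\phi$, and $\gamma_2$ lies strictly on the other. The arc that enters $K_j$ moves away from $\phi$ at full rate, and the arc that leaves it moves towards $\phi$ at full rate, whenever these arcs exist.
\item[(b)] On $J_j$, $\gamma$ is a single full-rate arc and, with $\Phi:=\vp_\phi\cdot\vf$,
\begin{equation}\label{bal}
\int_{J_j}w\,(\Phi\circ\gamma)'\,d\tau=0.
\end{equation}
\item[(c)] $K_1\ne\{0\}$. If $K_3=\{T\}$, then $\gamma(\tau)\in I$ for all $\tau$ near $T$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sat$ be the projection of $\mathbb R$ onto $\Gamma$. Consider the system without state constraints
\[
y'=\varsigma u_+(y)-(1-\varsigma)u_-(y),\qquad \vr'=w\,\vf(\sat y),
\]
with $\varsigma\in[0,1]$, $y(0)=\gamma_0$, $\vr(0)=0$, $y(T)\in I$ and $\vr(T)\in\mathbb RQ$. For each of its trajectories, $\sat y$ is a profile. By criticality, $y=\gamma$ minimizes $x(T)$.

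The maximum principle gives a costate $(\psi,\vp)$, with $\vp$ constant and $\vp\cdot Q=-\eta\,x(T)$. In particular $(\psi,\vp)\not\equiv0$. For now put $\Phi:=\vp\cdot\vf$. Then
\begin{equation}\label{adj}
-\psi'=\psi\,[\varsigma u_+'(\gamma)-(1-\varsigma)u_-'(\gamma)]+\lambda w\,\Phi'(\gamma),
\end{equation}
where $\lambda(\tau)\in[0,1]$, and $\lambda=1$ when $\gamma\in\inte\Gamma$. The profile pulls up where $\psi>0$ and pushes over where $\psi<0$. Moreover,
\begin{equation}\label{trans}
\begin{aligned}
\psi(T)<0&\ \Longrightarrow\ \gamma(T)=\gamma_P^+,\\
\psi(T)>0&\ \Longrightarrow\ \gamma(T)=\gamma_P^-.
\end{aligned}
\end{equation}

If $\vp=0$, then \eqref{adj} shows that $\psi$ never vanishes. So $\gamma$ is one full-rate arc, which is a primitive. Assume from now on that $\vp\ne0$. By \eqref{fprime}, $\Phi'$ has at most one zero in $\Gamma$.

Let $\mathcal Z$ be the zero set of $\psi$. Almost everywhere on $\mathcal Z$ we have $\psi'=0$, so by \eqref{adj} the value of $\gamma$ is $\gamma_\pm$ or the zero of $\Phi'$. As there are finitely many such values, $\gamma'=0$ almost everywhere on $\mathcal Z$. By Lemma~\ref{le:test}, every nondegenerate interval in $\mathcal Z$ is a dive or a climb.

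The Lipschitz function $h:=\max\{\psi u_+(\gamma),-\psi u_-(\gamma)\}$ is nonnegative, vanishes exactly on $\mathcal Z$, and satisfies
\begin{equation}\label{hprime}
h'=-w\,(\Phi\circ\gamma)'.
\end{equation}
Indeed, off $\mathcal Z$ the profile is locally strictly monotone, so $\lambda=1$ almost everywhere and \eqref{hprime} follows from \eqref{adj}. On $\mathcal Z$ both sides vanish almost everywhere.

Call a \emph{sweep} an open interval on which $\psi\ne0$ and whose two ends lie in $\mathcal Z$. If there is no sweep, $\mathcal Z$ is empty or connected. Then $\gamma$ consists of a full-rate arc, a dive or a climb, and another full-rate arc, any of which may be absent. Such a profile is a primitive.

Suppose that there is a sweep. On it $\gamma$ is strictly monotone, so $h'$ changes sign at most once. Since $h$ is positive inside and zero at both ends, $\Phi\circ\gamma$ first decreases and then increases. Hence $\Phi$ has an interior minimum at some $\phi$, and every sweep crosses $\phi$. By \eqref{fprime}, $\vp$ is a positive multiple of $\vp_\phi$, and we rescale the costate so that $\vp=\vp_\phi$. Integrating \eqref{hprime} gives \eqref{bal} on each sweep.

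Next, let $E:=h+w\,[\Phi(\gamma)-\Phi(\phi)]\ge0$. Then $E'=w'\,[\Phi(\gamma)-\Phi(\phi)]$, so $|E'|\le E\sup|w'/w|$. Since $E>0$ on a sweep, Gronwall's inequality bounds $E$ away from zero on $[0,T]$. Thus $|\gamma-\phi|$ is bounded away from zero on $\mathcal Z$, and the durations of the sweeps have a positive lower bound. It follows that $\mathcal Z$ has finitely many components, which we call \emph{nodes}. This proves the first assertion.

Consecutive nodes lie on opposite sides of $\phi$. By \eqref{hprime} and $h\ge0$, the profile moves away from $\phi$ as it enters a node, and towards $\phi$ as it leaves. Discard the node $\{0\}$, if it occurs. Discard the node $\{T\}$, if it occurs, unless $\gamma(\tau)\in I$ for all $\tau$ near $T$. If at least three nodes remain, the first three satisfy (a)--(c).

If at most one node remains, $\gamma$ is a primitive, as in the case without sweeps. Suppose that two remain, with the first below $\phi$. Then $\gamma$ has the arcs of a swoop, in the right order. If the last push-over is present, either $\psi(T)<0$ or $\{T\}$ was discarded. In both cases $\gamma(T)=\gamma_P^+$, by \eqref{trans} or by the rule for discarding. So $\gamma$ is a swoop. If the first node is above $\phi$, then $\gamma$ is likewise a hop.
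\end{proof}

\noindent{\bf Step 3. Shifting two sweeps.}
Suppose that the configuration (a)--(c) occurs, and write $\vp=\vp_\phi$ and $\vn=\vn_\phi$. Let $t_j\in J_j$ be the instant at which $\gamma=\phi$. On $J_j$, the derivative $(\Phi\circ\gamma)'$ has the sign of $\tau-t_j$. Since $w$ is nonincreasing, \eqref{bal} gives
\[
\Phi(\gamma_{j+1})-\Phi(\gamma_j)=\int_{J_j}\Big(1-\frac{w}{w(t_j)}\Big)(\Phi\circ\gamma)'\,d\tau\ge0,
\]
with strict inequality if $J_j\subset[0,T_m]$. In particular, if $J_1\subset[0,T_m]$, then $\Phi(\gamma_1)<\Phi(\gamma_3)$, so $\gamma_1$ lies strictly between $\phi$ and $\gamma_3$. Therefore
\begin{equation}\label{inter}
J_1\subset[0,T_m]\ \Longrightarrow\ \gamma_1\in\inte\Gamma.
\end{equation}
Define also $G_j:=-\int_{J_j}w'\,(\Phi\circ\gamma)'\,d\tau$. If (A) holds and $J_j\subset[0,T_m]$, then \eqref{logc} and \eqref{bal} give
\begin{equation}\label{Gpos}
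G_j=\int_{J_j}[k-k(t_j)]\,w\,(\Phi\circ\gamma)'\,d\tau\ge0.
\end{equation}
We now perform the sweep $J_j$ earlier by an amount $\delta_j$, and adjust the adjacent arcs. The effect is computed in Appendix~\ref{ap:shift}.

\begin{lemma}\label{le:shift}
For small $\delta=(\delta_1,\delta_2)$ with $\delta_2\ge0$, there are profiles $\gamma^\delta$ of duration $T$ that tend uniformly to $\gamma^0=\gamma$ as $\delta\to0$. If $\delta_2=0$, they agree with $\gamma$ from $t_2$ onwards. Their endpoint $Q(\delta)$ is $C^1$, and
\begin{equation}\label{first}
\partial_jQ(0)=Z_j\vf'(\phi),\qquad Z_1Z_2<0.
\end{equation}
If $\gamma_1\in\inte\Gamma$, there is $\kappa>0$ such that
\begin{equation}\label{second}
2\vp\cdot[Q(\delta)-Q]\ge(\kappa+G_1)\delta_1^2+G_2\delta_2^2-o(|\delta|^2).
\end{equation}
\end{lemma}

The function $k$ drops to zero at $T_m$, so \eqref{Gpos} is not available for a sweep during which the minimum velocity is reached. In that situation we vary the duration as well.

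\begin{prop}\label{pr:A}
Under (A), every critical profile is a primitive.
\end{prop}
\begin{proof}
Otherwise the configuration of Lemma~\ref{le:arcs} occurs. We construct a profile that contradicts Lemma~\ref{le:test}. All the perturbations below are small, so they take values on both sides of $\phi$.

\emph{Case 1: $J_2\subset[0,T_m]$.} Then $\gamma_1\in\inte\Gamma$ and $G_1,G_2\ge0$. By \eqref{signs}, \eqref{first} and the intermediate value theorem, for small $\delta_2>0$ there is
\[
\delta_1=-(Z_2/Z_1)\,\delta_2+o(\delta_2)
\]
with $\vn\cdot[Q(\delta)-Q]=0$. As $\delta_1$ is comparable to $|\delta|$, inequality \eqref{second} gives $\vp\cdot[Q(\delta)-Q]>0$. This is \eqref{test}.

\emph{Case 2: $\sup J_2>T_m$.} Now $K_3\subset(T_m,T]$. For small $\ell$ of either sign, we change the duration to $T+\ell>T_m$ by a modification at $K_3$. If $\ell>0$, insert a constant piece of duration $\ell$. If $\ell<0$, delete an interval of duration $|\ell|$ and close the gap. The interval is chosen as follows.
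\begin{itemize}
\item If $K_3$ is nondegenerate, take it inside $K_3$.
\item If $K_3$ is a point before $T$, it is a strict local extremum of $\gamma$. Take an interval around it with equal values of $\gamma$ at both ends.
\item If $K_3=\{T\}$, take a final interval. By (c), the new final angle is in $I$.
\end{itemize}
Since $w$ is constant after $T_m$, the endpoint changes by
\begin{equation}\label{ins}
\ell\,w(T_m)\vf(\gamma_3)+o(\ell),
\end{equation}
and the remainder is zero for $\ell>0$.

Combine this modification with the shift $(\delta_1,0)$. They affect disjoint parts of the profile, so their effects on the endpoint add. Since $\vn\cdot\partial_1Q(0)\ne0$, we can choose $\delta_1=O(\ell)$ so that $\vn\cdot Q$ is unchanged. Since $\vp\cdot\partial_1Q(0)=0$, the change in $\vp\cdot Q$ is $\ell\,w(T_m)\Phi(\gamma_3)+o(\ell)$. Both signs of $\ell$ are allowed, so Lemma~\ref{le:test} forces $\Phi(\gamma_3)=0$.

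The function $\Phi=\vp\cdot\mathbf e/b$ has at most one zero in $\Gamma$, because $\gamma_+-\gamma_-<\pi$. Hence $\Phi(\gamma_2)\ne\Phi(\gamma_3)$, and \eqref{bal} shows that $w$ is not constant on $J_2$. It follows that $J_1\subset[0,T_m]$. By \eqref{inter} and \eqref{Gpos}, $\gamma_1\in\inte\Gamma$ and $G_1\ge0$.

Finally, take $\ell>0$ small. By \eqref{ins}, the insertion leaves $\vp\cdot Q$ exactly unchanged. It does change $\vn\cdot Q$, because $\gamma_3\ne\phi$, so the compensating $\delta_1$ is nonzero. By \eqref{second} with $\delta_2=0$, this shift strictly increases $\vp\cdot Q$. We obtain \eqref{test} again.
\end{proof}

Under (B), a monotone rearrangement takes the place of Step~3.

\begin{prop}\label{pr:B}
Under (B), every critical profile is a three-phase swoop.
\end{prop}
\begin{proof}
We work in the variable $\sigma$. Let $\gamma^\uparrow$ be the nondecreasing rearrangement of the critical profile $\gamma$. It is continuous and has the same length and endpoint. By (B), it starts at $\gamma_0$ and ends at $\max\gamma\in I$.

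Take $\sigma_1<\sigma_2$ with $\theta_1:=\gamma^\uparrow(\sigma_1)<\theta_2:=\gamma^\uparrow(\sigma_2)$. Let $\beta$ be the first point where $\gamma=\theta_2$, and let $\alpha$ be the last point before $\beta$ where $\gamma=\theta_1$. Then
\begin{gather*}
\beta\le|\{\gamma<\theta_2\}|\le\sigma_2,\\
\beta-\alpha\le|\{\theta_1<\gamma<\theta_2\}|\le\sigma_2-\sigma_1.
\end{gather*}
Thus a translate of $[\alpha,\beta]$ to the right lies in $[\sigma_1,\sigma_2]$. As $1/\rho$ is nondecreasing, \eqref{profs} gives
\begin{equation}\label{rearr}
\int_{\theta_1}^{\theta_2}\frac{d\theta}{u_+}\le\int_\alpha^\beta\frac{d\sigma}{\rho}\le\int_{\sigma_1}^{\sigma_2}\frac{d\sigma}{\rho}.
\end{equation}
So $\gamma^\uparrow$ is a profile, and it is critical as well. Since it is nondecreasing, the first assertion of Lemma~\ref{le:arcs} makes it a three-phase swoop.

If $\gamma^\uparrow$ is constant, so is $\gamma$. Otherwise, let $[\sigma_1,\sigma_2]$ be its pull-up, so that $\theta_1=\min\gamma$ and $\theta_2=\max\gamma$. Equality then holds throughout \eqref{rearr}. Hence $\gamma$ is a pull-up on $[\alpha,\beta]$, and $\beta-\alpha=\sigma_2-\sigma_1$. Outside this interval, the set where $\theta_1<\gamma<\theta_2$ has measure zero. By continuity, $\gamma$ is constant before $\alpha$ and after $\beta$. Therefore $\gamma=\gamma^\uparrow$.
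\end{proof}

The proof of Theorem~\ref{th:main} is now complete.

\section{Results}\label{sec:res}
In this section we use the rate limits, in order to compare with \cite{RA} on its own model. We write $\xi+i\zeta:=(x_P+iz_P)e^{-i\gamma_0}$ for the perch in the frame of the initial velocity.

\smallskip
\noindent{\bf Loss of the two-phase maneuver.}
Consider a two-phase maneuver with straight length $L$, turn radius $R_T$, turn angle $\Delta_T>0$ and arrival velocity $V_P$. Braking along the same path is admissible by Lemma~\ref{le:red}, so
\[
(V_P^*)^2\le\max\{V_m^2,\ V_P^2-2aR_T\Delta_T\}.
\]
Such a maneuver is therefore never globally optimal when $V_P>V_m$, which is the situation in Cases 2--6 of \cite{RA}. Theorem~\ref{th:main} also optimizes the path.

\smallskip
\noindent{\bf Three phases in closed form.}
Put $\nu:=a/\omega$. Consider a three-phase swoop that brakes throughout. It dives until the velocity is $V_1$, pulls up through an angle $\Delta$ until it is $V_2=V_1-\nu\Delta$, and climbs until it is $V_P\ge V_m$. During the pull-up, $Ve^{i\gamma}$ is the time derivative of $-(\nu+iV)e^{i\gamma}/\omega$. Hence the swoop ends at the perch exactly when
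\begin{align}
\xi+i\zeta={}&\frac{V_0^2-V_1^2}{2a}+\frac{\nu+iV_1-(\nu+iV_2)e^{i\Delta}}{\omega}\nonumber\\
&+\frac{V_2^2-V_P^2}{2a}\,e^{i\Delta}.\label{closed}
\end{align}
There are two cases.
\begin{itemize}
\item {\bf With a climb.} Then $\Delta=\gamma_+-\gamma_-$. The component of \eqref{closed} normal to $e^{i\Delta}$ is a quadratic equation for $V_1$, and the other component gives $V_P$.
\item {\bf Without a climb.} Then $V_P=V_2$. For $\Delta>0$ the imaginary part gives
\[
V_P=\frac{\omega\zeta-\nu(\Delta-\sin\Delta)}{1-\cos\Delta},
\]
and the real part is one equation for $\Delta$.
\end{itemize}
If (B) holds and $V_m<V_P^*<\infty$, then $V_P^*$ is the least $V_P$ among the solutions of \eqref{closed} in these two cases that satisfy $V_m\le V_P\le V_2\le V_1\le V_0$ and $\gamma_0+\Delta\in I$.

\smallskip
\noindent{\bf Two perches for E-Flap.}
We take from \cite{RA} the values $a=2$ m/s$^2$, $\omega=2$ rad/s, $V_0=6$ m/s, $V_m=3.5$ m/s, $I=[10^\circ,60^\circ]$ and $\gamma_-=-37^\circ$. We set $\gamma_0=\gamma_-$ and $\gamma_+=60^\circ$.

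With $c:=\cot(\Delta_T/2)>0$, a two-phase maneuver has $L=\xi-\zeta c$ and $R_T=\zeta(1+c^2)/2$. Its braking and turning limits require
\begin{equation}\label{two}
36-4\xi+4\zeta c\le V_P^2\le\zeta^2(1+c^2)^2.
\end{equation}
Let $W(c)$ be the upper bound minus the lower bound. This function is convex, and feasibility requires $W(c)\ge0$.

First take $\Delta=97^\circ$ and $V_2=V_P=3.5$ in \eqref{closed}. This gives $(\xi,\zeta)\approx(4.556,2.313)$, that is, $P\approx(5.03,-0.89)$ m. For this perch $V_P^*=3.5$ m/s. On the other hand, $W(0)<0$ and $W(1.13)\approx-0.49$. So every two-phase maneuver has $c>1.13$, and \eqref{two} gives $V_P^2>28.2$. It arrives at more than $5.3$ m/s, with more than $2.3$ times the optimal kinetic energy.

Next take $V_1=6$, $\Delta=60^\circ$ and no climb. Then $(\xi,\zeta)\approx(2.395,1.329)$, that is, $P\approx(2.71,-0.38)$ m. This perch is reached at about $4.95$ m/s with a path angle of $23^\circ$. For a two-phase maneuver, $L\ge0$ requires $c<1.81$, whereas $W(0)<0$ and $W(1.81)\approx-3.8$. No two-phase maneuver reaches this perch. Neither example uses a downward turn, so both are independent of $c_-$.

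\smallskip
\noindent{\bf Two reversals can be necessary.}
Let $c_-=1$, $\Gamma=[-\beta,\beta]$, $\gamma_0=0$, $I=\{0\}$ and $P=(x_P,0)$, with
\[
\frac{8\beta V_0}{\omega}<x_P<\frac{(V_0^2-V_m^2)\cos\beta}{2a}.
\]
Such data exist for large $\omega$, and straight flight is feasible. Every path to $P$ has length at most $x_P/\cos\beta$, so $V_P^*>V_m$. By Theorem~\ref{th:main}(iii), an optimal maneuver is a primitive. Its turns have total length at most $\ell:=4\beta V_0/\omega$. The lengths $\ell_-$ of its dive and $\ell_+$ of its climb thus satisfy $\ell_-+\ell_+\ge x_P-\ell>\ell$. Since $z_P=0$, they also satisfy $|\ell_+-\ell_-|\le\ell$. Both are therefore positive, and every arc in \eqref{swoop} or \eqref{hop} is present.

\section{Conclusions and future work}\label{sec:con}
Under (A) or (B), minimal-velocity perching of the point-mass model reduces exactly to two explicit families of maneuvers. This covers constant rate limits and constant force bounds with gravity. Under (B), the sequence of dive, pull-up and climb follows from optimality, without being imposed as a shape.

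The model omits pitch dynamics, flapping oscillations, the coupling of lift and drag, and the ground. The comparisons above are calculations within this model, not flight tests. It remains open to treat limits for which the turning radius grows as the robot slows down, as happens close to stall. There braking competes with turning, and Lemma~\ref{le:red} no longer applies. Tracking the optimal maneuvers in closed loop, with a margin left in F2--F3 for feedback, is another natural next step.

\appendices
\section{Variation of two sweeps}\label{ap:shift}
We prove Lemma~\ref{le:shift}. Varying the switching times of a bang-bang control to second order is a classical method \cite{AG}. Here the saturation lets us treat the corridor in the same computation.

\smallskip
\noindent{\bf Construction.}
Let $y_1$ and $y_2$ be the solutions of $y'=\pm u_\pm(y)$ on $\mathbb R$ that extend $\gamma|_{J_1}$ and $\gamma|_{J_2}$. Let $y_0$ be the full-rate curve through $(\min K_1,\gamma_1)$ in the direction opposite to $y_1$. Let $y_3$ be the one through $(\max K_3,\gamma_3)$ in the direction opposite to $y_2$.

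The curves $y_{j-1}$ and $y_j$ cross transversally at a unique instant $\tau_j\in K_j$. If $K_j$ is a point, they cross at the value $\gamma_j$. Otherwise they cross outside $\Gamma$, at an interior instant of $K_j$. By (c), $\tau_1>0$. By (a) and (b), on a neighborhood of $[\tau_1,\tau_3]$ in $[0,T]$, the profile $\gamma$ is the saturation of the concatenation of $y_0,\dots,y_3$.

Set $\delta_0=\delta_3=0$ and replace $y_j(\tau)$ by $y_j(\tau+\delta_j)$. Join consecutive curves at their new crossings, which are $C^1$ functions of $\delta$, and saturate. The first crossing stays at a positive instant. The last one does not move later, since $\delta_2\ge0$. So the initial and final angles are preserved, and we obtain a profile $\gamma^\delta$. It tends uniformly to $\gamma$, and it is unchanged from $t_2$ onwards if $\delta_2=0$.

\smallskip
\noindent{\bf First order.}
Let $\gamma_j(\delta)$ be the saturated value at the $j$th crossing. The integrand in \eqref{proft} is uniformly Lipschitz in $\delta$ and, for each $\delta$, differentiable in $\delta$ at all but finitely many $\tau$. Differentiating under the integral and changing variables gives the oriented integral
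\begin{equation}\label{dQ}
\partial_jQ(\delta)=\int_{\gamma_j(\delta)}^{\gamma_{j+1}(\delta)}w\big(y_j^{-1}(\theta)-\delta_j\big)\,\vf'(\theta)\,d\theta,
\end{equation}
which is continuous in $\delta$. By \eqref{bal}, $\partial_jQ(0)$ is orthogonal to $\vp$, so it equals $Z_j\vf'(\phi)$ for some $Z_j$. Since $f_z'>0$, the sign of $Z_j$ is that of $\gamma_{j+1}-\gamma_j$. This proves \eqref{first}.

\smallskip
\noindent{\bf Second order.}
Put $d_j:=\delta_{j-1}-\delta_j$ and
\[
B_j:=w(\tau_j)\,\Phi'(\gamma_j)\,[\gamma_j(\delta)-\gamma_j],\qquad j=1,2,3.
\]
If $K_j$ is nondegenerate, then $\gamma_j(\delta)=\gamma_j$ and $B_j=0$. If $K_j$ is a point, linearizing the two curves shows that their crossing moves away from $\phi$ by the signed amount
\[
\frac{d_j}{1/u_+(\gamma_j)+1/u_-(\gamma_j)}+o(|\delta|).
\]
Now $\Phi'(\gamma_j)$ has the sign of $\gamma_j-\phi\neq0$. So, for a constant $\kappa_j>0$,
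\[
B_j=\begin{cases}
\kappa_jd_j+o(|\delta|),&\gamma_j\in\inte\Gamma,\\
\kappa_j\min\{d_j,0\}+o(|\delta|),&\gamma_j=\gamma_\pm.
\end{cases}
\]
In every case $d_jB_j\ge-o(|\delta|^2)$. If $\gamma_1\in\inte\Gamma$, then moreover $d_1B_1=\kappa_1\delta_1^2+o(|\delta|^2)$.

Take the scalar product of \eqref{dQ} with $\vp$ and expand at $\delta=0$. The constant term vanishes by \eqref{bal}. Since $w$ is Lipschitz, dominated convergence gives
\[
\vp\cdot\partial_jQ(\delta)=G_j\delta_j+B_{j+1}-B_j+o(|\delta|).
\]
Therefore, when $\gamma_1\in\inte\Gamma$,
\begin{align*}
\sum_{j=1}^2\delta_j\,\vp\cdot\partial_jQ(\delta)
&=\sum_{j=1}^2G_j\delta_j^2+\sum_{j=1}^3d_jB_j+o(|\delta|^2)\\
&\ge(\kappa_1+G_1)\delta_1^2+G_2\delta_2^2-o(|\delta|^2).
\end{align*}
Apply this at $t\delta$, divide by $t$ and integrate over $0<t\le1$. This gives \eqref{second} with $\kappa=\kappa_1$.\hfill$\square$

\end{document}
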